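\documentclass[reqno]{amsart}
\usepackage{amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rge}{\operatorname{rge}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\para}{\operatorname{par}}
\newcommand{\sd}{\partial\|\cdot\|_*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\set}[2]{\left\{#1\;\middle|\;#2\right\}}

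\begin{document}

\title[Generic uniqueness in nuclear norm completion]{Slices of the Stiefel manifold and generic uniqueness in nuclear norm matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask for which sampling patterns the minimum nuclear norm completion of an $n\times p$ matrix, $n\geq p\geq 2$, is unique for almost all values of the observed entries. No assumption on rank or incoherence is made. We prove that it suffices to observe $(n+p-1)/2$ entries in each column, and that this threshold is exact for all $n$ and $p$: below it, uniqueness can fail on an open set of data. It also suffices that each row and column misses at most $(n-2)/8$ entries, or that any two columns are jointly observed in more than $2p$ rows. These two bounds are asymptotically optimal up to a factor of two. All results hold equally for nuclear norm-regularized least-squares. The proofs bound the dimension of the set of polarizing matrices that are supported on the pattern.
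\end{abstract}

\maketitle

\section{Introduction}

\noindent
A standard way to estimate a matrix from incomplete linear information is to solve
\begin{equation}\tag{$P_0$}\label{eq:P0}
\min_{X\in\R^{n\times p}}\|X\|_*\quad\text{s.t.}\quad \cA(X)=b,
\end{equation}
or, for some $\lambda>0$, its regularized version
\begin{equation}\tag{$P_\lambda$}\label{eq:P}
\min_{X\in\R^{n\times p}}\tfrac12\|\cA(X)-b\|^2+\lambda\|X\|_*.
\end{equation}
Here $\|\cdot\|_*$ is the nuclear norm, $n\geq p\geq2$, and $\cA:\R^{n\times p}\to\R^m$ is linear and surjective. In \emph{matrix completion} \cite{CaR09}, the operator $\cA=\cA_\Omega$ reads off the entries in a \emph{pattern} $\Omega\subset[n]\times[p]$.

The solution need not be unique, because the nuclear norm sphere contains line segments. Hoheisel and Paquette \cite[Theorem 3.4]{HoP22} showed that two points of the sphere span such a segment exactly when they are \emph{simultaneously polarizable}, i.e.\ when a single $U$ with orthonormal columns makes $XU^T$ symmetric positive semidefinite for both of them. They deduced a criterion for a given solution to be the only one. Another criterion, based on the radial cone, is due to Fadili, Nghia and Phan \cite{FNP24}. Both are evaluated at a solution, hence after the data have been seen. The question of this paper is whether uniqueness can be guaranteed beforehand, from the pattern alone.

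Uniqueness for \emph{every} $b$ is too much to ask. If $(i,j)$ and $(k,l)$ are observed while $(i,l)$ and $(k,j)$ are missing, then the matrices $e_ie_j^T+e_ke_l^T+\tau(e_ie_l^T+e_ke_j^T)$, $|\tau|\leq1$, all solve the same instance of \eqref{eq:P0}. We therefore ask for uniqueness for \emph{almost every} $b$. This gives uniqueness with probability one whenever the observations carry additive noise with a density.

The available genericity results do not decide this. For semidefinite programs, primal uniqueness is obtained by perturbing the objective or all of the problem data \cite{AHO97,DrL11,DiU21}, and for the lasso by taking the design in general position \cite{Tib13}. Here the objective and the operator are fixed, and perturbing $b$ in \eqref{eq:P0} only makes the \emph{dual} solution unique. Exact recovery theorems such as those in \cite{CaR09} concern data that have a low rank completion, and such data form a null set. The combinatorial theory in \cite{SiC10,KTT15,PBN16} concerns uniqueness among the completions of a prescribed rank.

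\subsection*{Contributions}
Our main result, Theorem \ref{th:Columns}, gives the exact number of observations per column that forces generic uniqueness. It is the first of the following three sufficient conditions, each of which applies to every $\lambda\geq0$.
\begin{itemize}
\item[(a)] Every column has at least $(n+p-1)/2$ observed entries. For all $n\geq p\geq 2$, no smaller number of entries suffices.
\item[(b)] Every row and every column misses at most $(n-2)/8$ entries (Theorem \ref{th:Square}). For $n=p$, this cannot be relaxed to $\lceil(n+2)/4\rceil$.
\item[(c)] Any two columns are jointly observed in more than $2p$ rows (Theorem \ref{th:Pairs}). Having $p-2$ such rows is not enough.
\end{itemize}
A weighted form of (c) covers sparse random sampling of tall matrices (Corollary \ref{cor:Random}). All three negative statements come from patterns with two missing blocks, for which uniqueness fails on an open set of data (Proposition \ref{prop:Blocks}). We do not determine the best constants in (b) and (c).

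The positive results rest on Proposition \ref{prop:Reduction}: generic uniqueness holds if certain slices of the Stiefel manifold, the first of which consists of the polarizers in $\rge\cA^*$, have at most their expected dimension. Counting dimensions rank by rank is familiar from \cite{AHO97}, where generic data make all intersections transversal. Coordinate slices are typically not transversal, and the main work is to show that their nontransversal points are few (Theorems \ref{th:Frames} and \ref{th:Kernel}).

Related slices have been studied for other purposes. Transversality at a given point is the strong inner product property of Curtis and Shader \cite{CuS20}. Brysiewicz and Gesmundo \cite{BrG26} examine coordinate slices of $SO(n)$ for $n\leq6$. For orthogonality equations without prescribed zeros, the expected dimension property is studied in the theory of Lov\'asz--Saks--Schrijver ideals \cite{CoW19}, and Casabella and Sammartano \cite{CaS25} determine when it holds for pairwise orthogonal vectors. We know of no earlier dimension bounds of the kind proved here.

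\subsection*{Roadmap}
Section \ref{sec:Prelim} collects facts about subgradients and semialgebraic sets. Section \ref{sec:Slices} contains the reduction and the dimension bounds. These are applied to matrix completion in Section \ref{sec:MC}, and Section \ref{sec:Final} states what remains open.

\subsection*{Notation}
We put $[n]=\{1,\dots,n\}$. The symbols $\bS^p$, $\bS^p_+$ and $\bS^p_{++}$ denote the symmetric, positive semidefinite and positive definite $p\times p$ matrices. The Stiefel manifold and its dimension are
\[
\cV_{n,p}=\set{U\in\R^{n\times p}}{U^TU=I_p},\qquad d(n,p)=np-\tbinom{p+1}{2}.
\]
The orthogonal projector onto a subspace $E$ is $P_E$. For an index set $I$, we write $\R^I$ for the vectors or matrices supported on $I$, so that $\rge\cA_\Omega^*=\R^\Omega$. The columns of $Y$ are $y_1,\dots,y_p$, and $Y_J$ consists of those indexed by $J$.

\section{Preliminaries}\label{sec:Prelim}

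\subsection*{Subgradients and polarizers}
Recall that $Y\in\sd(X)$ if and only if $\|Y\|_{op}\leq1$ and $\ip{Y}{X}=\|X\|_*$. For $\|Y\|_{op}\leq1$ we define
\[
k(Y)=\dim\ker(I_p-Y^TY),\qquad N(Y)=\set{YS}{S\in\bS^p,\ Y^TYS=S}.
\]
The following facts are standard.

\begin{lemma}\label{lem:Opt}
Let $\lambda\geq0$ and $\|Y\|_{op}\leq 1$.
\begin{itemize}
\item[(a)] We have $\dim N(Y)=\binom{k(Y)+1}{2}$. If $Y\in\sd(X)$, then $X\in N(Y)$.
\item[(b)] If $U\in\cV_{n,p}$ and $S\in\bS^p_+$, then $U\in\sd(US)$.
\item[(c)] A matrix $X$ solves \eqref{eq:P} if and only if there is $y\in\R^m$ with
\[
\cA^*y\in\sd(X)\quad\text{and}\quad b=\cA(X)+\lambda y.
\]
A vector $y$ that serves for one solution serves for all of them.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The admissible $S$ are the symmetric matrices with range in $\ker(I_p-Y^TY)$, and $Y$ is injective on this subspace. Let $X=\sum_i\sigma_iu_iv_i^T$, $\sigma_i>0$, be a singular value decomposition. A subgradient satisfies $Yv_i=u_i$ and $Y^Tu_i=v_i$ \cite[Proposition 2.8]{HoP22}, so we can take $S=\sum_i\sigma_iv_iv_i^T$.

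(b) We have $\ip{U}{US}=\operatorname{tr}S=\|US\|_*$.

(c) These are the first-order optimality conditions. The last claim holds because $\cA$ and $\|\cdot\|_*$ are constant on the solution set. For $\lambda>0$, see \cite[Proposition 4.9]{HoP22}.
\end{proof}

\subsection*{Tools from semialgebraic geometry}
All sets whose dimension we estimate are semialgebraic, with subspaces identified with their projectors. We put $\dim\emptyset=-\infty$ and use the following facts \cite[Chapters 2 and 9]{BCR98}.
\begin{itemize}
\item[(S1)] A semialgebraic set is a finite union of smooth submanifolds, and its dimension is the largest of their dimensions.
\item[(S2)] If all fibers of a semialgebraic surjection $A\to B$ have dimension at most $k$, then $\dim A\leq\dim B+k$. If they all have dimension at least $k$, then $\dim A\geq\dim B+k$.
\end{itemize}
By (S2), we can bound the dimension of a set by specifying its elements in several steps and adding up the dimensions of the choices.

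\begin{lemma}\label{lem:Roots}
For $M\in\bS^r_+$ we have
\[
\dim\set{X\in\R^{r\times r}}{XX^T=M}\leq\tbinom r2,\qquad
\dim\set{S\in\bS^r}{S^2=M}\leq \tfrac{r^2}4.
\]
\end{lemma}

\begin{proof}
By polar decomposition, the first set is $M^{1/2}O(r)$. A symmetric square root commutes with $M$. On an eigenspace of $M$ with eigenvalue $\mu^2$ and dimension $a$, it therefore equals $\mu(2P-I)$ for an orthogonal projector $P$. These projectors form a set of dimension at most $a^2/4$, and the numbers $a$ add up to $r$.
\end{proof}

\noindent
Let $\cK\subset\R^{n\times p}$ be a subspace. Borrowing a word from rigidity theory, we call $S\in\bS^p\setminus\{0\}$ a \emph{stress} of $Y$, relative to $\cK$, if $YS\in\cK$.

\begin{lemma}\label{lem:Stress}
Let $\cL$ be a translate of $\cK^\perp$ and let $\Gamma\in\bS^p$. The matrices $Y\in\cL$ that satisfy $Y^TY=\Gamma$ and have no stress form a set of dimension at most $d(n,p)-\dim\cK$.
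\end{lemma}

\begin{proof}
The derivative of $Y\mapsto Y^TY$ on $\cL$ sends $H\in\cK^\perp$ to $Y^TH+H^TY$. A matrix $S\in\bS^p$ is orthogonal to its range exactly when $YS\in\cK$. At a point without stress the derivative is thus surjective, and the implicit function theorem applies.
\end{proof}

\noindent
We will twice use the identity
\begin{equation}\label{eq:Drop}
d(n,p)-d(n-r,p-r)=rn-\tbinom{r+1}{2}\qquad(0\leq r\leq p).
\end{equation}

\section{Slices of the Stiefel manifold}\label{sec:Slices}

\begin{definition}\label{def:Main}
Let $\cA:\R^{n\times p}\to\R^m$ be linear and surjective.
\begin{itemize}
\item[(a)] \emph{Generic uniqueness} holds for $\cA$ if, for each $\lambda\geq0$, the semialgebraic set of those $b$ for which \eqref{eq:P} has several solutions has dimension less than $m$.
\item[(b)] We call $\cA$ \emph{regular} if, for $l=0,\dots,p-1$, the set
\[
\cP_l=\set{\left(\begin{smallmatrix}Y\\B\end{smallmatrix}\right)\in\cV_{n+l,p}}{Y\in\rge\cA^*,\ B\in\R^{l\times p}}
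\]
has dimension at most $m+lp-\binom{p+1}{2}$.
\end{itemize}
\end{definition}

\noindent
The exceptional set in (a) lies in a closed null set. The bound in (b) is the number of unknowns minus the number of equations. The set $\cP_0$ consists of the polarizers in $\rge\cA^*$, and the extra rows in $\cP_l$ account for subgradients whose columns are not orthonormal.

\begin{proposition}\label{prop:Reduction}
If $\cA$ is regular, then
\[
\cW=\set{(y,w)}{\|\cA^*y\|_{op}\leq1,\ N(\cA^*y)\cap\ker\cA\neq\{0\},\ w\in\cA(N(\cA^*y))}
\]
has dimension less than $m$, and generic uniqueness holds for $\cA$.
\end{proposition}

\begin{proof}
For $k\in[p]$, let $\cY_k$ be the set of $Y\in\rge\cA^*$ with $\|Y\|_{op}\leq1$ and $k(Y)=k$. Put $l=p-k$. For $Y\in\cY_k$, the matrix $I_p-Y^TY$ is positive semidefinite of rank $l$. The solutions $B\in\R^{l\times p}$ of $B^TB=I_p-Y^TY$ therefore form a free orbit of $O(l)$. By (S2),
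\[
\dim\cY_k\leq m+lp-\tbinom{p+1}{2}-\tbinom l2=m-\tbinom{k+1}{2}.
\]
If $(y,w)\in\cW$, then $\cA^*y\in\cY_k$ for some $k\geq1$. Since $\cA$ is not injective on $N(\cA^*y)$, the vector $w$ ranges over a subspace of dimension at most $\binom{k+1}{2}-1$. As $\cA^*$ is injective, we obtain $\dim\cW\leq m-1$.

Now let $X\neq X'$ solve \eqref{eq:P}, and take $y$ as in Lemma \ref{lem:Opt}(c). Both solutions lie in $N(\cA^*y)$, and their difference lies in $\ker\cA$. Hence $(y,\cA(X))\in\cW$, and $b$ lies in the image of $\cW$ under $(y,w)\mapsto w+\lambda y$.
\end{proof}

\subsection{Frames with columns in prescribed subspaces}
The next theorem is the source of the exact threshold. A stress of rank $r$ singles out an $r$-dimensional subspace that depends on few parameters. Projecting it away lowers both $n$ and $p$ by $r$, and this preserves the hypothesis. Affine subspaces and general Gram matrices are allowed so that the induction closes.

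\begin{theorem}\label{th:Frames}
Let $n\geq p\geq0$, and let $A_1,\dots,A_p\subset\R^n$ be affine subspaces whose codimensions $h_j$ satisfy $2h_j\leq n-p+1$. Then, for every $\Gamma\in\bS^p$, the set
\[
\cF=\set{Y\in\R^{n\times p}}{Y^TY=\Gamma,\ y_j\in A_j\text{ for all }j}
\]
has dimension at most $d(n,p)-\sum_jh_j$.
\end{theorem}

\begin{proof}
We use induction on $p$, the case $p=0$ being trivial. We may assume that $\cF\neq\emptyset$, so that $\Gamma\in\bS^p_+$.

Suppose first that $\Gamma v=0$ for some $v$ with $v_i\neq0$. Then $Yv=0$ on $\cF$, so column $i$ is determined by the other columns. By induction,
\[
\dim\cF\leq d(n,p-1)-\sum_{j\neq i}h_j=d(n,p)-\sum_jh_j+h_i-(n-p).
\]
This suffices, because $h_i\leq\lfloor(n-p+1)/2\rfloor\leq n-p$.

From now on let $\Gamma\in\bS^p_{++}$, so that every $Y\in\cF$ is injective. Let $K_j$ be the $h_j$-dimensional normal space of $A_j$, and let $\cK$ consist of the matrices whose $j$-th column lies in $K_j$ for all $j$. The points of $\cF$ without stress satisfy the bound by Lemma \ref{lem:Stress}. Every other point belongs to one of the finitely many sets $\cF_J$, $\emptyset\neq J\subset[p]$, where $\cF_J$ consists of those $Y\in\cF$ that have a stress $S$ whose columns indexed by $J$ form a basis of $\rge S$.

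Fix $J$ and put $r=|J|$ and $L=[p]\setminus J$. For $Y\in\cF_J$ and such a stress $S$, set
\[
E=\rge(YS),\qquad W=P_EY,\qquad Y'=Y-W.
\]
We count the choices for $E$, $W_L$, $W_J$ and $Y'$, in this order.

\smallskip\noindent
\emph{The subspace $E$.} The columns of $YS$ indexed by $J$ form a basis of $E$. Thus $E$ is spanned by unit vectors $z_j\in K_j$, $j\in J$, and ranges over a set of dimension at most $\sum_{j\in J}(h_j-1)$. Fix $E$ and put $c_j=\dim(E\cap K_j)$.

\smallskip\noindent
\emph{The columns $W_L$.} The orthogonal complement of $P_E(K_j^\perp)$ in $E$ is $E\cap K_j$. Hence $w_j$ lies in the affine space $P_E(A_j)$ of dimension $r-c_j$. This step contributes at most $\sum_{j\in L}(r-c_j)$.

\smallskip\noindent
\emph{The columns $W_J$.} Put $\Theta=\Gamma^{-1}$. The matrix $Y\Theta Y^T$ is the projector onto $\rge Y\supset E$, so $W\Theta W^T=P_E$. Identify $E$ isometrically with $\R^r$ and complete the square. We find that, for the $r\times r$ matrix
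\[
X=(W_J+W_L\Theta_{LJ}\Theta_{JJ}^{-1})\,\Theta_{JJ}^{1/2},
\]
the product $XX^T$ is determined by $W_L$. By Lemma \ref{lem:Roots}, this step contributes at most $\binom r2$.

\smallskip\noindent
\emph{The matrix $Y'$.} Its Gram matrix $\Gamma'=\Gamma-W^TW$ is now fixed, and
\[
\ker\Gamma'=\ker Y'=Y^{-1}(E)=\rge S.
\]
Since $S$ is symmetric, its rows indexed by $J$ are independent, so $\rge S$ projects bijectively onto the coordinates in $J$. Thus $\R^p=\ker\Gamma'\oplus\R^L$, and $Y'$ is determined by $Y'_L$. For $j\in L$, the column $y_j'$ lies in $(A_j-w_j)\cap E^\perp$. This affine space is parallel to $(K_j+E)^\perp$, so its codimension in $E^\perp$ is $h_j-c_j$. As
\[
2(h_j-c_j)\leq(n-r)-(p-r)+1,
\]
the induction hypothesis applies to the $p-r$ columns of $Y'_L$ in $E^\perp$. This step contributes at most $d(n-r,p-r)-\sum_{j\in L}(h_j-c_j)$.

\smallskip
The numbers $c_j$ cancel when the last three contributions are added, so their sum does not depend on $E$. With \eqref{eq:Drop} we obtain
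\begin{align*}
\dim\cF_J&\leq\sum_{j\in J}(h_j-1)+r(p-r)+\tbinom r2+d(n-r,p-r)-\sum_{j\in L}h_j\\
&=d(n,p)-\sum_{j=1}^ph_j+\sum_{j\in J}\big(2h_j-(n-p+1)\big).
\end{align*}
The last sum is nonpositive by assumption.
\end{proof}

\subsection{General operators}
For $X\in\R^{n\times p}$ let
\[
T_X=\set{Z\in\R^{n\times p}}{Z(\ker X)\subset\rge X},\qquad \kappa(X)=\dim(T_X\cap\ker\cA).
\]
By \cite[Proposition 2.8]{HoP22}, $T_X$ is the orthogonal complement of the subspace $\para(\sd(X))$ parallel to the subdifferential. Hence $\kappa(X)$ is the codimension of $\para(\sd(X))+\rge\cA^*$. The sufficient conditions in \cite[Assumption 4.3]{HoP22} require this codimension to vanish at the solution. For generic uniqueness it may be of order $n\cdot\rank X$, provided that it is controlled at every $X$.

\begin{theorem}\label{th:Kernel}
Suppose that
\begin{equation}\label{eq:Kappa}
\kappa(X)\leq\frac{t(4n-3t-2)}{8}\qquad\text{whenever }\rank X=t\in[p].
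\end{equation}
Then $\cA$ is regular. In particular, generic uniqueness holds for $\cA$.
\end{theorem}

\begin{proof}
Put $\cK=\ker\cA$ and $D=d(n,p)-\dim\cK=m-\binom{p+1}{2}$. It suffices to prove that $\dim\cP_0\leq D$. Indeed, $\cP_l$ is the set $\cP_0$ for the subspace of $\R^{(n+l)\times p}$ obtained from $\cK$ by appending zero rows. This subspace again satisfies \eqref{eq:Kappa}, because the intersection of $\R^n$ with a $t$-dimensional subspace of $\R^{n+l}$ lies in a $t$-dimensional subspace of $\R^n$.

Let $W\in\R^{n\times p}$ be a partial isometry of rank $t$, and put $E=\rge W$ and $F=\rge W^T$. Let $\cP(W)$ be the set of $Y\in\cP_0$ with $YP_F=W$. We prove by downward induction on $t$ that
\begin{equation}\label{eq:Claim}
\dim\cP(W)\leq D-\kappa(W)-t^2/4.
\end{equation}
For $W=0$ this is the desired bound.

The map $\pi(Z)=P_{E^\perp}ZP_{F^\perp}$ has kernel $T_W$, so $\cK'=\pi(\cK)$ has dimension $\dim\cK-\kappa(W)$. Each $Y\in\cP(W)$ is of the form $W+Y'$ with an isometry $Y':F^\perp\to E^\perp$. The condition $Y\in\cK^\perp$ confines $Y'$ to an affine space of maps $F^\perp\to E^\perp$ with normal space $\cK'$. By Lemma \ref{lem:Stress} and \eqref{eq:Drop}, those $Y'$ that have no stress relative to $\cK'$ form a set of dimension at most
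\[
d(n-t,p-t)-\dim\cK'=D+\kappa(W)-tn+\tbinom{t+1}{2}\leq D-\kappa(W)-t^2/4,
\]
where the inequality is \eqref{eq:Kappa}. For $t=p$ there are no stresses, which starts the induction.

Now let $Y'$ have a stress $S$, a symmetric operator on $F^\perp$ of rank $r\geq1$. Then $Z'=Y'S\in\cK'$ has rank $r$ as well. For an integer $c$, put
\[
\cZ_{r,c}=\set{Z'\in\cK'}{\rank Z'=r,\ \kappa(W+Z')=c}.
\]
Let $H=\pi(Z)$, $Z\in\cK$, be tangent at $Z'$ to a submanifold of $\cZ_{r,c}$. As the rank is constant on this set, $H$ maps $\ker Z'$ into $\rge Z'$. Hence $Z$ maps $F^\perp\cap\ker Z'$ into $E\oplus\rge Z'$, which says that $Z\in T_{W+Z'}$. Since $T_W\subset T_{W+Z'}$, the space $\pi(\cK\cap T_{W+Z'})$ has dimension $c-\kappa(W)$. By (S1), we conclude that
\[
\dim\cZ_{r,c}\leq c-\kappa(W).
\]

Given $Z'$, the stress satisfies $S^2=Z'^TZ'$, and its range is the $r$-dimensional space $\rge Z'^T$. By Lemma \ref{lem:Roots}, it ranges over a set of dimension at most $r^2/4$. The pair $(Z',S)$ determines the partial isometry
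\[
W_1=W+Z'S^\dagger=W+Y'P_{\rge S},
\]
where $S^\dagger$ is the pseudoinverse. We have $Y\in\cP(W_1)$ and $\rank W_1=t+r$. Moreover $\kappa(W_1)=c$, since $W_1$ and $W+Z'$ have the same kernel and range. By the induction hypothesis, the matrices $Y$ that arise for given $r$ and $c$ form a set of dimension at most
\[
\big(c-\kappa(W)\big)+\frac{r^2}{4}+\Big(D-c-\frac{(t+r)^2}{4}\Big)\leq D-\kappa(W)-\frac{t^2}4.
\]
There are finitely many pairs $(r,c)$, so \eqref{eq:Claim} follows.
\end{proof}

\subsection{Sparse patterns}
For a pattern $\Omega$, let $\Omega_i\subset[p]$ be the set of positions observed in row $i$. The \emph{overlap} of two columns $j$ and $k$ is
\[
\omega_{jk}=\sum_{i:\ j,k\in\Omega_i}\frac1{|\Omega_i|}.
\]
Our third bound comes from the absolute convergence of a Fourier integral, as for the singular integral in the circle method \cite{Bir62}. We use the following generalized H\"older inequality \cite{Fin92,Fri04}. Let $\Lambda_i$ be finitely many subsets of a finite set $\Lambda$, and let $\theta_i>0$ satisfy $\sum_{i:\,e\in\Lambda_i}\theta_i\geq1$ for all $e\in\Lambda$. Then all functions $f_i:\mathbb Z^{\Lambda_i}\to[0,\infty)$ satisfy
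\begin{equation}\label{eq:Finner}
\sum_{x\in\mathbb Z^\Lambda}\prod_if_i(x|_{\Lambda_i})\leq\prod_i\Big(\sum_{x\in\mathbb Z^{\Lambda_i}}f_i(x)^{1/\theta_i}\Big)^{\theta_i}.
\end{equation}

\begin{proposition}\label{prop:Gram}
Suppose that $\omega_{jk}>2$ for all $j\neq k$. Then, for every $\Gamma\in\bS^p$, the set $\set{Y\in\R^\Omega}{Y^TY=\Gamma}$ has dimension at most $|\Omega|-\binom{p+1}{2}$.
\end{proposition}

\begin{proof}
Discard the empty rows and put $g_i=|\Omega_i|$. Since $\omega_{jj}\geq\omega_{jk}$, there is $\gamma>2$ with $\omega_{jk}\geq\gamma$ for all $j,k$. Let $Y$ be a standard Gaussian element of $\R^\Omega$. Its rows are independent, so for $S\in\bS^p$ we have
\[
\big|\mathbb E\exp\big(\tfrac{\mathrm i}2\ip{S}{Y^TY}\big)\big|=\prod_if(S_{\Omega_i\Omega_i}),\qquad f(M)=\det(I+M^2)^{-1/4}.
\]
The eigenvalue integration formula, together with $|x-x'|^2\leq(1+x^2)(1+x'^2)$, gives
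\begin{align*}
\int_{\bS^g}f^{\gamma g}&=C_g\int_{\R^g}\prod_a(1+x_a^2)^{-\gamma g/4}\prod_{a<a'}|x_a-x_{a'}|\,dx\\
&\leq C_g\Big(\int_\R(1+x^2)^{(g-1)/2-\gamma g/4}\,dx\Big)^g<\infty.
\end{align*}
The function $\log f$ is Lipschitz. Hence the integrals of $f^{\gamma g}$ and of $\prod_if(S_{\Omega_i\Omega_i})$ are comparable to the corresponding sums over integer symmetric matrices. Apply \eqref{eq:Finner} with $\theta_i=1/(\gamma g_i)$, where $\Lambda$ is the set of pairs $j\leq k$ and $\Lambda_i$ consists of the pairs within $\Omega_i$. It shows that the characteristic function of $Y^TY$ is integrable. Therefore $Y^TY$ has a bounded density on $\bS^p$.

Suppose that the set in question contains a manifold of dimension $s$. For small $\varepsilon$, the $\varepsilon$-neighborhood of a compact $s$-dimensional piece of it has probability at least $c\,\varepsilon^{|\Omega|-s}$, with $c>0$. On this neighborhood $\|Y^TY-\Gamma\|=O(\varepsilon)$, so its probability is $O(\varepsilon^{p(p+1)/2})$. Thus $|\Omega|-s\geq\binom{p+1}{2}$.
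\end{proof}

\section{Unique solutions in matrix completion}\label{sec:MC}

\noindent
We say that generic uniqueness holds for $\Omega$ if it holds for $\cA_\Omega$. We first describe the obstruction against which our sufficient conditions are measured.

\begin{proposition}[Two missing blocks]\label{prop:Blocks}
Let $R_1,R_2\subset[n]$ and $J_1,J_2\subset[p]$ be nonempty sets with $R_1\cap R_2=J_1\cap J_2=\emptyset$ and
\[
|R_1|+|R_2|+|J_1|+|J_2|=n+2.
\]
Let $\Omega$ be the complement of $(R_1\times J_2)\cup(R_2\times J_1)$. Then, for each $\lambda\geq0$, there is a nonempty open set of data $b$ for which \eqref{eq:P} has infinitely many solutions.
\end{proposition}

\begin{proof}
Regard $[p]$ as a subset of $[n]$. After permuting the rows, we may assume that $|R_s\cap J_s|=1$ for $s=1,2$ and that the sets $N_s=R_s\cup J_s$ partition $[n]$. Put
\[
C=[n]\setminus(R_1\cup R_2),\qquad D=[n]\setminus(J_1\cup J_2),\qquad U_0=\left(\begin{smallmatrix}I_p\\0\end{smallmatrix}\right).
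\]
For $I\subset[n]$, let $O(I)$ be the group of orthogonal matrices that fix $e_i$ for all $i\notin I$. Consider the matrices
\[
U=Q_CQ_1Q_2Q_DU_0\in\cV_{n,p},\qquad Q_C\in O(C),\ Q_s\in O(N_s),\ Q_D\in O(D).
\]
The columns of $U$ indexed by $J_s$ lie in $\R^{R_s}\oplus Q_C\R^{C\cap N_s}$. In particular, $U\in\R^\Omega$. Since $|C\cap N_s|=|J_s|-1$, there is also a nonzero $v_s\in\R^{J_s}$ with $Uv_s\in\R^{R_s}$. For $M=v_1v_2^T+v_2v_1^T$, the matrix $UM$ is then nonzero and supported on the missing entries.

Let $S\in\bS^p_{++}$. For small $|\tau|$, the matrices $U(S+\tau M)$ are simultaneously polarized by $U$. By Lemma \ref{lem:Opt}(b) and (c) with $y=\cA_\Omega(U)$, they all solve \eqref{eq:P} for
\[
b=\cA_\Omega\big(U(S+\lambda I_p)\big).
\]
It remains to show that the map $(Q_C,Q_1,Q_2,Q_D,S)\mapsto b$ has a surjective derivative at the point where all five matrices are identities. The range of this derivative is $\cA_\Omega(U_0\bS^p+\cG U_0)$, where $\cG$ consists of the skew-symmetric matrices supported on
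\[
(C\times C)\cup(N_1\times N_1)\cup(N_2\times N_2)\cup(D\times D).
\]

Let $B\in\R^\Omega$ be orthogonal to $U_0\bS^p+\cG U_0$. Then the upper $p\times p$ block of $B$ is skew-symmetric, so $B=HU_0$ for a skew-symmetric $H\in\R^{n\times n}$. Take $i\in N_1$ and $k\in N_2$, not both in $C$ and not both in $D$. If $i\in C$ or $k\in D$, then $(k,i)\in R_2\times J_1$. Otherwise $(i,k)\in R_1\times J_2$. In either case $H_{ik}=0$, because $B$ vanishes on the missing entries. Hence $H\in\cG$, so $B$ is orthogonal to itself, and $B=0$.
\end{proof}

\noindent
For example, let $n=p$, let two rows be observed on complementary nonempty sets of columns, and let all other rows be fully observed. Only $n$ of the $n^2$ entries are missing, and yet uniqueness fails with positive probability for Gaussian data.

\subsection{The exact threshold for columns}
The following observation turns Theorem \ref{th:Frames} and Proposition \ref{prop:Gram} into regularity.

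\begin{lemma}\label{lem:Rows}
Let $R\subset[n]$ and $\Omega'=\Omega\cap(R\times[p])$. Suppose that
\[
\dim\{Y\in\R^{\Omega'}\mid Y^TY=\Gamma\}\leq|\Omega'|-\tbinom{p+1}{2}\qquad\text{for all }\Gamma\in\bS^p.
\]
Then $\cA_\Omega$ is regular.
\end{lemma}

\begin{proof}
The rows outside $R$ of an element of $\cP_l$ have $|\Omega|-|\Omega'|+lp$ free entries. They determine the Gram matrix of the submatrix formed by the rows in $R$. Now apply (S2).
\end{proof}

\noindent
We can now prove the main result.

\begin{theorem}[Exact threshold]\label{th:Columns}
For integers $n\geq p\geq2$ and $h\geq0$, the following are equivalent:
\begin{itemize}
\item[(i)] Generic uniqueness holds for every pattern $\Omega\subset[n]\times[p]$ with at most $h$ missing entries in each column.
\item[(ii)] $2h\leq n-p+1$.
\end{itemize}
If {\rm(ii)} fails, then one of these patterns has, for each $\lambda\geq0$, a nonempty open set of data with infinitely many solutions.
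\end{theorem}

\begin{proof}
Assume (ii), and let $A_j$ be the space of vectors supported on the observed positions of column $j$. Theorem \ref{th:Frames} gives the hypothesis of Lemma \ref{lem:Rows} with $R=[n]$, and Proposition \ref{prop:Reduction} yields (i).

If (ii) fails, then $n-p+2$ is a sum of two integers in $[h]$. Take these as the sizes of $R_1$ and $R_2$ in Proposition \ref{prop:Blocks}, and let $J_1,J_2$ partition $[p]$.
\end{proof}

\noindent
Using a proper subset $R$ in Lemma \ref{lem:Rows} shows that poorly observed rows may be ignored when the condition is checked.

\begin{corollary}\label{cor:Subset}
Suppose that there is a set $R$ of at least $p$ rows in which every column has at least $(|R|+p-1)/2$ observed entries. Then $\cA_\Omega$ is regular, and generic uniqueness holds for $\Omega$.
\end{corollary}

\subsection{Conditions on both rows and columns}
For square matrices, Theorem \ref{th:Columns} allows no missing entries, and the example above shows that this is unavoidable. Once the rows are controlled as well, a fixed fraction of the entries may be missing.

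\begin{theorem}\label{th:Square}
If every row and every column has at most $(n-2)/8$ missing entries, then $\cA_\Omega$ is regular, and generic uniqueness holds for $\Omega$. For every $n=p\geq2$, generic uniqueness fails for some pattern with at most $\lceil(n+2)/4\rceil$ missing entries in each row and column.
\end{theorem}

\begin{proof}
We verify \eqref{eq:Kappa}. Let $\rank X=t$, $E=\rge X$ and $F=\rge X^T$. Choose $I\subset[n]$ and $J\subset[p]$ of size $t$ such that $E\cap\R^{[n]\setminus I}=\{0\}$ and $F\cap\R^{[p]\setminus J}=\{0\}$. Then $P_{E^\perp}$ and $P_{F^\perp}$ are injective on these two coordinate subspaces. Hence the map $Z\mapsto P_{E^\perp}ZP_{F^\perp}$, whose kernel is $T_X$, is injective on the matrices that vanish in the rows $I$ and the columns $J$. An element of $T_X\cap\ker\cA_\Omega$ is thus determined by its values at the missing positions in these rows and columns. Consequently,
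\[
\kappa(X)\leq\min\{2t,n\}\cdot\frac{n-2}8.
\]
For $t\leq n/2$ we have $2(n-2)\leq4n-3t-2$. For $n/2\leq t\leq n$ we have
\[
t(4n-3t-2)-n(n-2)=(n-t)(3t-n+2)\geq0.
\]
So Theorem \ref{th:Kernel} applies. For the second claim, choose the four sizes in Proposition \ref{prop:Blocks} as equal as possible.
\end{proof}

\subsection{Sparse and random sampling}
The next condition can hold even when only a small fraction of each row and column is observed.

\begin{theorem}\label{th:Pairs}
If $\omega_{jk}>2$ for all $j\neq k$, then $\cA_\Omega$ is regular, and generic uniqueness holds for $\Omega$. This applies whenever any two columns are jointly observed in more than $2p$ rows. For all $n\geq p\geq2$, generic uniqueness fails for some pattern in which any two columns are jointly observed in at least $p-2$ rows.
\end{theorem}

\begin{proof}
The first claim follows from Proposition \ref{prop:Gram}, Lemma \ref{lem:Rows} and Proposition \ref{prop:Reduction}, and the second from $|\Omega_i|\leq p$. For the third, let $J_1,J_2$ partition $[p]$ in Proposition \ref{prop:Blocks}. Then $p-2$ rows are fully observed.
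\end{proof}

\begin{corollary}\label{cor:Random}
Let each entry be observed independently with probability $q$. Suppose that $(1-\eta)nq^2\geq2(2+pq)$ for some $\eta\in(0,1)$. Then generic uniqueness holds for $\Omega$ with probability at least $1-\binom p2\exp(-\eta^2nq^2/12)$.
\end{corollary}

\begin{proof}
For $j\neq k$, the overlap $\omega_{jk}$ is a sum of $n$ independent copies of $\xi=\beta/(2+\nu)$. Here $\beta$ is Bernoulli with mean $q^2$, and $\nu$ is an independent binomial variable with parameters $p-2$ and $q$. By Jensen's inequality, $\mathbb E\xi\geq\mu\coloneqq q^2/(2+pq)$. Moreover, $\mathbb E\xi^2\leq q^2/4$ and
\[
\mathbb E\xi^2\leq q^2\,\mathbb E\frac1{(\nu+1)(\nu+2)}\leq\frac1{p(p-1)}\leq\frac2{p^2}.
\]
Together these bounds give $(2+pq)^2\,\mathbb E\xi^2\leq(1+\sqrt2)^2q^2$, so $\mathbb E\xi^2\leq6\mu^2/q^2$. Chernoff's method, with $e^{-x}\leq1-x+x^2/2$ for $x\geq0$, yields
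\[
\mathbb P(\omega_{jk}\leq n\,\mathbb E\xi-s)\leq\exp\big(-s^2/(2n\,\mathbb E\xi^2)\big)\qquad(s>0).
\]
Take $s=\eta n\mu$, for which $n\,\mathbb E\xi-s\geq2$. A union bound and Theorem \ref{th:Pairs} finish the proof.
\end{proof}

\noindent
In particular, for fixed $\varepsilon>0$, a sampling rate $q\geq(2+\varepsilon)p/n$ suffices with probability tending to one, provided that $nq^2/\log p\to\infty$.

\subsection{Other fidelity terms}
The positive results extend beyond least-squares.

\begin{corollary}\label{cor:Other}
Let $\cA$ be regular, let $\lambda>0$, and let $f:\R^m\to\R$ be strongly convex. Then, for almost every $b\in\R^m$, the function $X\mapsto f(\cA(X)-b)+\lambda\|X\|_*$ has exactly one minimizer.
\end{corollary}

\begin{proof}
A minimizer $X$ exists by coercivity. There is $y$ with $\cA^*y\in\sd(X)$ and $-\lambda y\in\partial f(\cA(X)-b)$. By \cite[Proposition 4.9]{HoP22}, $\cA$ and $\|\cdot\|_*$ are constant on the set of minimizers, so $y$ serves for all of them. If there are several, then $(y,\cA(X))\in\cW$. In that case $b$ lies in the image of $\cW$ under $(y,w)\mapsto w-\nabla f^*(-\lambda y)$. This map is Lipschitz by strong convexity, and $\dim\cW<m$. Its image is therefore a null set.
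\end{proof}

\section{Final remarks}\label{sec:Final}

\noindent
By bounding the dimension of the set of polarizers supported on a pattern, we obtained guarantees of almost sure uniqueness that can be checked before any value is observed. The threshold for the number of observations per column is exact.

Two constants remain undetermined. For square matrices, the largest admissible fraction of missing entries per row and column lies asymptotically between $1/8$ and $1/4$. We expect the answer to be $1/4$, but have not proved this. The number of jointly observed rows per pair of columns that forces generic uniqueness lies between $p-1$ and $2p+1$. It would also be of interest to find the critical rate for random sampling. A pattern that contains one entry from each column, in distinct rows, has $\cP_0\neq\emptyset$, and can thus be regular only if $|\Omega|\geq\binom{p+1}{2}$. The rate $2p/n$ in Corollary \ref{cor:Random} is therefore within a factor of four of the best that regularity can give.

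\end{document}
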